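# What Replaces Markov Equivalence under 2-Adjacency Faithfulness? Any Set of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under faithfulness, the causal graphs that fit a distribution form a Markov equivalence class. To accommodate xor-type mechanisms, faithfulness has been weakened to 2-adjacency and 2-orientation faithfulness. We ask which sets of graphs can fit one distribution under these assumptions, and show that there is no restriction: every nonempty set of DAGs occurs exactly, as the set of subgraphs that the fitting DAGs induce on some of the variables. Deciding whether an edge is identified is coNP-hard, even when the true graph is given. Further, when the true graph on $n$ nodes has bounded degree, it is NP-hard to find any DAG that satisfies the Markov condition with fewer than $cn^2$ edges, for a constant $c>0$. The complete graph attains this bound up to the constant. All three results persist under considerably stronger assumptions, which make every triple interaction and every Markov blanket easy to find.

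## 1 INTRODUCTION

Causal discovery aims to recover a directed acyclic graph (DAG) from the joint distribution of its nodes. Under the Markov condition and faithfulness, we know what can be recovered and at what cost. The fitting DAGs share their skeleton and unshielded colliders (Verma and Pearl, 1990). A few rules find all directions on which they agree (Meek, 1995), and for bounded degree the PC algorithm needs only polynomial time (Spirtes et al., 2000). Adjacency and orientation faithfulness suffice for all of this (Ramsey et al., 2006).

A noisy xor $Y=X\oplus Z\oplus E$ of two fair coins violates these assumptions, because $X,Y,Z$ are pairwise independent. Marx et al. (2021) therefore let a dependent *triple* justify an edge. They call this 2-adjacency faithfulness and complement it with 2-orientation faithfulness. They suggest that these assumptions, together with minimality, could support extensions of PC and of Meek's rules.

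An isolated xor triple has three explanations, one for each choice of collider. One might hope that this is the only new ambiguity, so that the fitting graphs form a Markov equivalence class with some movable colliders. We ask whether any such description exists. *Which sets of DAGs can these assumptions leave open?*

In this work, we show that the answer is every set. We fix notation in Section 2, and state the assumptions and review earlier work in Section 3. In Section 4, we lift an arbitrary positive distribution to one that satisfies the assumptions, in a way that does not reveal its graph. In Section 5, we use the lift to realize any set of DAGs, and deduce that no efficient system of orientation rules is complete unless $\mathsf P=\mathsf{NP}$. In Section 6, we show that, in the worst case, efficient discovery cannot improve on the complete graph by more than a constant factor. All proofs are in the Supplementary Material.

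## 2 DAGS AND INDEPENDENCE

All variables are observed and take finitely many values, and all distributions are strictly positive. We write $\mathrm{Pa}(Y)$ for the parents of $Y$, $\mathrm{MB}(Y)$ for its parents, children and spouses, and $G[\mathbf U]$ for the subgraph induced on $\mathbf U$.

### 2.1 Markov DAGs and Forced Edges

A DAG is *Markov* for $P$ if its $d$-separations are independencies of $P$. A Markov DAG is *SGS-minimal* if no proper subgraph is Markov.

Given a linear order $\prec$ of the nodes, let $\mathrm{Pre}(Y)$ be the set of predecessors of $Y$. We say that $P$ *forces* $X\to Y$ if $X\prec Y$ and
$$X\not\perp Y\mid \mathrm{Pre}(Y)\setminus\{X\}.$$
We use two standard facts.

**(F1)** Every Markov DAG with topological order $\prec$ contains all forced edges, and the forced edges themselves form a Markov DAG (Pearl, 1988). Hence a Markov DAG is SGS-minimal exactly when all its edges are forced.

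**(F2)** Suppose that the nodes are tuples whose coordinates fall into mutually independent *components*. Conditional mutual information adds over components, so an independence holds exactly when it holds in every component. In particular, an edge is forced exactly when some component forces it. A DAG is Markov exactly when it is Markov for every component.

### 2.2 Parity Models

**Definition 1 (Parity Model).** Each node holds a string of bits. A *check* $\kappa$ is a set of bits, with sign $\chi_\kappa(x)=(-1)^{\sum_{i\in\kappa}x_i}$. A list of checks that is linearly independent over $\mathbb F_2$ defines the parity model
$$P(x)\propto\prod_\kappa\bigl(2+\chi_\kappa(x)\bigr).$$
A family of parity models is *bounded* if the numbers of bits per node, bits per check and checks per bit are bounded by a constant.

Each check is thus odd with probability $1/4$, independently of the others, and exact samples can be drawn by Gaussian elimination. A *noisy xor on* $\mathbf A$ is a component with one new bit in each node of $\mathbf A$ and a single check on these bits. It forces exactly the edges into the last node of $\mathbf A$ from the other nodes of $\mathbf A$.

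**Lemma 1.** *Given the checks of a parity model, any conditional independence statement can be decided in polynomial time.*

Hardness for parity models therefore also applies to algorithms that have an independence oracle.

## 3 ADMISSIBLE GRAPHS AND HOW THEY DIFFER

We first state the assumptions in three strengths, then give a small example and discuss related results.

### 3.1 The Assumptions

Call a set $\mathbf A$ of at least two nodes an *association* if $X\not\perp Y\mid\mathbf C$ for all distinct $X,Y\in\mathbf A$ and all conditioning sets $\mathbf C\supseteq\mathbf A\setminus\{X,Y\}$. Associations of two and three nodes are the *1-associations* and *2-associations* of Marx et al. (2021). By (F1), in any Markov DAG the last node of an association has all the others as parents. We call it the *head*. For triples, this is Theorem 1 of their paper.

Write $Y\sim\mathbf X$ if $\{Y\}\cup\mathbf X$ is a 1-association, or is a 2-association that is *strict*, meaning that $Y$ is not 1-associated with the members of $\mathbf X$. Here $Y\notin\mathbf X$. Strictness can be read as "with neither" or as "not with both". We apply it only to pairwise independent distributions, where the two readings agree.

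Let $\mathbf X,\mathbf Z$ be disjoint, with $Y\sim\mathbf X$ and $Y\sim\mathbf Z$. We call them *linked given* $Y$ if, for all $X\in\mathbf X$ and $Z\in\mathbf Z$, we have $X\not\perp Z\mid\mathbf C$ whenever $\mathbf C$ contains $(\mathbf X\cup\mathbf Z)\setminus\{X,Z\}$ and $Y\in\mathbf C$. They are *linked without* $Y$ if the same holds with $Y\notin\mathbf C$. The assumptions of Marx et al. are as follows.

- **2-adjacency faithfulness.** Every neighbour of a node $Y$ lies in some $\mathbf X\subseteq\mathrm{MB}(Y)$ with $Y\sim\mathbf X$.
- **2-orientation faithfulness.** If no node of $\mathbf X$ is adjacent to a node of $\mathbf Z$, the two sets are linked given $Y$ when $\mathbf X\cup\mathbf Z\subseteq\mathrm{Pa}(Y)$, and linked without $Y$ otherwise.
- **Assumption 1.** If $\mathbf X\cup\mathbf Z\subseteq\mathrm{Pa}(Y)$, the two sets are linked given $Y$, whatever their adjacencies.

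**Definition 2 (Admissibility).** A Markov DAG for $P$ is *weakly admissible* if it is SGS-minimal and 2-adjacency faithful. It is *admissible* if it also satisfies 2-orientation faithfulness and Assumption 1. A Markov DAG is *strongly admissible* if the nodes are pairwise independent and the following hold.

- **(S1)** Every edge $X\to Y$ lies in a 2-association with head $Y$.
- **(S2)** Every union of 2-associations with a common head is an association.
- **(S3)** If the 2-associations $\mathbf X\cup\{Y\}$ and $\mathbf Z\cup\{Y\}$ share only $Y$, and $Y$ is not the head of both, then $\mathbf X$ and $\mathbf Z$ are linked without $Y$.

The strong notion anticipates three natural repairs of the assumptions. By (S1), a common child of $X$ and $Y$ cannot justify an edge between them. Condition (S2) extends Assumption 1 to any number of triples, including overlapping ones. Condition (S3) removes the exemption for shielded triples.

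**Lemma 2.** *A strongly admissible DAG is admissible. In such a DAG, $X\in\mathrm{MB}(Y)$ if and only if $X$ and $Y$ are dependent given all other nodes.*

### 3.2 A First Example

**Example 1.** Take nodes $K,X_1,\dots,X_m$ with $m\ge3$. Put a noisy xor on every set that consists of $K$ and at least two other nodes. The star with edges $X_i\to K$ is admissible. So is the DAG in which every $X_j$ with $j\ge2$ has parents $K,X_1,\dots,X_{j-1}$. The first graph is a tree, and the second is one edge short of complete.

Marx et al. (2021, Section 3.3) conjecture that 2-adjacency faithfulness together with a minimality condition such as SGS-minimality is stronger than *frugality*, which requires the fewest edges among all Markov DAGs (Forster et al., 2018). Example 1 refutes this for SGS-minimality, even with the other two assumptions added.

### 3.3 Related Work

The closest work is that of Hourican et al. (2026). Their "population family" is our set of weakly admissible DAGs. They estimate it by searching over orders, with experiments on up to fourteen variables, and they stress that it can be empty or contain several skeletons. To our knowledge, neither the possible shapes of this family nor its complexity has been determined. Lee et al. (2026) pass from triples to higher orders for the purpose of Markov blanket discovery.

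Without any faithfulness assumption on the observed variables, Chickering et al. (2004) prove that finding a Markov DAG with the fewest parameters is NP-hard, even with an independence oracle. Bhattacharyya et al. (2025) extend this to the case where a DAG meeting the parameter bound is promised to exist. Both results concern meeting the bound exactly. Our Theorem 4 holds under the assumptions above, and it separates linearly many edges from quadratically many.

We borrow several tools. Products of distributions are a classical way to combine dependencies (Geiger and Pearl, 1993), and our lift uses additive secret sharing. Lemma 1 follows from the duplication proof of Griffiths' inequality by Ginibre (1970); Macris (2007) applies that inequality to parity-check codes. Order constraints of the kind used in Section 5 are studied by Bodirsky and Kára (2010). The use of expanders to retain large connected subgraphs goes back to Alon and Chung (1988).

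## 4 LIFTING A DISTRIBUTION

Let $Q$ be any positive distribution on $\mathbf V$. We want to add triples that justify the edges of a Markov DAG for $Q$, without knowing that DAG.

The idea is to add triples for *every* candidate parent set of a node $Y$. The triples of one candidate all contain $Y$ and a new node, its *switch*. If the candidate is correct, the switch is a cause of $Y$, and $Y$ is their head. Otherwise the switch is an effect of $Y$ and is itself their head. Since the xor is symmetric, both accounts give the same distribution. We also split each variable of $Q$ into four shares, so that $Q$ contributes no dependent pairs or triples of its own.

**Definition 3 (Lift).** Let $\Gamma$ be an undirected graph on $\mathbf V$. For each $Y$, let $\mathcal L(Y)$ be a list of sets of $\Gamma$-neighbours of $Y$.

For each $Y\in\mathbf V$, the lift has a *block* $\mathbf B_Y$ of four nodes, namely $Y$ and three *keys*. For each *candidate* $\gamma=(Y,\alpha)$ with $\alpha\in\mathcal L(Y)$, it has a *switch* $S_\gamma$ and an *anchor* $R_\gamma$. Put
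$$\mathbf F_\gamma=\{S_\gamma,R_\gamma\}\cup\mathbf B_Y\cup\bigcup_{X\in\alpha}\mathbf B_X .$$
The lifted distribution $P$ has the following independent components.

- **(C0)** Identify each state space of $Q$ with an abelian group, using xor for bit strings. Draw a sample from $Q$. Independently for each $Y$, give the four nodes of $\mathbf B_Y$ uniformly random shares that sum to the sampled value of $Y$.
- **(C1)** A noisy xor on each block.
- **(C2)** For each $\gamma=(Y,\alpha)$, a noisy xor on each set $\mathbf A$ with $\{Y,S_\gamma\}\subsetneq\mathbf A\subseteq\mathbf F_\gamma$. The sets of size three are the *marked triples* of $\gamma$.
- **(C3)** For any two marked triples with exactly one common node, one new bit in each of their five nodes, and one check on each of the two triples.

**Theorem 1.** *The lift $P$ has the following properties.*

*(a) Let $D$ be Markov for $Q$, with $\mathrm{Pa}_D(Y)\in\mathcal L(Y)$ for all $Y$. Then $D=G[\mathbf V]$ for a DAG $G$ that is strongly admissible for $P$.*

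*(b) Every Markov DAG for $P$ contains a copy of a Markov DAG for $Q$.*

*(c) Let $H$ be weakly admissible for $P$, and order $\mathbf V$ by a topological order of $H$. Then the skeleton of $H[\mathbf V]$ lies in $\Gamma$, and $H[\mathbf V]$ contains every edge forced by $Q$. Any other edge $X\to Y$ of $H[\mathbf V]$ satisfies $X\in\alpha\subseteq\mathrm{Pa}_H(Y)$ for some $\alpha\in\mathcal L(Y)$.*

*(d) If $Q$ is a parity model, so is $P$. If moreover $Q$ is bounded and $\Gamma$ has bounded degree, then $P$ is bounded and has $O(|\mathbf V|)$ nodes, and its weakly admissible DAGs have bounded degree. In this case, $P$ and the DAG $G$ in (a) can be constructed in polynomial time.*

When the lists contain all sets of neighbours, the admissible DAGs for $P$ induce on $\mathbf V$ exactly the Markov DAGs for $Q$ with skeleton in $\Gamma$. The assumptions then reveal nothing about these edges beyond $\Gamma$.

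This is not caused by weak triples. Every dependence required by (S1)–(S3) has conditional mutual information above $0.04$ bits.

## 5 WHAT IS IDENTIFIED

Markov equivalent DAGs induce the same skeleton and the same unshielded colliders on any set of nodes, however many other nodes there are. No such constraint survives for admissible DAGs.

**Theorem 2.** *Let $\mathcal D$ be any nonempty set of DAGs on $\mathbf V_0$. There is a parity model $P$ on a superset of $\mathbf V_0$ such that*
$$\{H[\mathbf V_0]: H\text{ is admissible for }P\}=\mathcal D .$$
*For the same $P$, the equality also holds with weakly or strongly admissible DAGs.*

For instance, the assumptions can establish that the graph on $\mathbf V_0$ is either empty or complete, and nothing more. They can equally establish only that it has a prime number of edges.

The proof represents the edge between $X$ and $Y$ by the position of the third node of an xor triple. Small components then impose an arbitrary Boolean condition on these positions, and the lift supplies the assumptions. The construction has polynomial size when the condition is a CNF formula with bounded clause length and boundedly many occurrences of each node. This gives the next result.

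**Theorem 3.** *Given a bounded parity model $P$, a strongly admissible DAG $G$ and an edge of $G$, it is coNP-hard to decide whether that directed edge belongs to every admissible DAG. The same holds for weakly and for strongly admissible DAGs.*

Unless $\mathsf P=\mathsf{NP}$, there is thus no sound and complete polynomial-time analogue of Meek's rules. This remains so if the rules may consult the true graph and its distribution.

## 6 DISCOVERY

We could give up on identification and ask only for some sparse DAG that represents the distribution, whether or not it satisfies the assumptions. Even this is intractable.

**Theorem 4.** *There are constants $c>0$ and $\Delta$ for which it is NP-hard to distinguish the following two cases, given a bounded parity model on $n$ nodes.*

1. *Some DAG of maximum degree at most $\Delta$ is strongly admissible.*
2. *Every Markov DAG has at least $cn^2$ edges, and no DAG is weakly admissible.*

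**Corollary 1.** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns a Markov DAG with fewer than $cn^2$ edges on all models in case 1, even if it is given the checks and an independence oracle.*

Every complete DAG is Markov, so the bound is optimal up to $c$. In case 2, some node has at least $cn$ parents. For the objective of Chickering et al. (2004), the gap is therefore between $O(n)$ and $2^{cn}$ parameters. Theorem 4 also shows that it is NP-hard to decide whether the family of Hourican et al. (2026) is nonempty.

The reduction has a node for each literal of a formula, and an additional layer $\mathbf W$. A literal counts as true if it precedes the middle of $\mathbf W$. Two true literals of one variable create dependence through the later half of $\mathbf W$. A clause with no true literal creates dependence within the earlier half. An expander joins any constant fraction of these local effects into one large connected structure, which forces quadratically many edges.

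## 7 CONCLUSION

We showed that 2-adjacency and 2-orientation faithfulness can leave any set of causal graphs open. In the worst case, they support neither efficient complete orientation nor efficient discovery of a sparse graph. The obstacle is the global choice of heads, and it remains when all triples and Markov blankets are known.

Our constructions use auxiliary observed variables, nonbinary nodes, overlapping triples and interactions of order above three. The constants are large, and Theorem 4 concerns the exact Markov condition. For future work, it would be useful to know which of the results persist for binary nodes, or when any two triples share at most one node.

## SUPPLEMENTARY MATERIAL

### S.1 Example 1 in Detail

We start with an observation that we also need later.

**(F3)** Suppose that a parity component has at most one bit per node. Suppose also that, in a DAG $G$, each check has a node of which its other nodes are parents, and that these heads are distinct. Then $G$ is Markov for the component. To see this, let the bits outside the heads be fair coins. In topological order, generate each head bit as the xor of the other bits of its check, flipped with probability $1/4$.

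In Example 1, every proper subset of the bits of a component is uniform. So the nodes are pairwise independent, and the 2-associations are the triples $\{K,X_i,X_j\}$. Both graphs are Markov by (F2) and (F3).

In the star, all triples have head $K$, and each union of triples carries a noisy xor. Hence (S1) and (S2) hold and (S3) is vacuous. Lemma 2 shows that the star is admissible.

The dense graph satisfies (S1), so it is 2-adjacency faithful and all its edges are forced. If two triples share only one node, that node is $K$. Since $K$ has no parents, Assumption 1 is vacuous. Since the $X_i$ are pairwise adjacent, so is 2-orientation faithfulness.

### S.2 Proofs for Sections 2 and 3

**Proof of Lemma 1.** By the chain rule for mutual information, it suffices to decide $a\perp b\mid C$ for two bits $a,b$ and a set $C$ of other bits. Delete the bits of $C$ from all checks. List the resulting *reduced checks*, as vectors over $\mathbb F_2$, together with the unit vectors $e_a,e_b$. A *circuit* is a minimal linearly dependent sublist. We claim that
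$$a\not\perp b\mid C\iff e_a\text{ and }e_b\text{ lie in a common circuit.}\tag{1}$$

Being equal or lying in a common circuit is an equivalence relation on the list. The spans of its classes form a direct sum, and the classes can be computed from the fundamental circuits of a basis (Oxley, 2011, Chapter 4). So (1) proves the lemma.

Suppose that there is no common circuit. Split the list into the class of $e_a$ and the rest. The two spans intersect trivially, so the two groups of linear forms are independent under the uniform distribution. For every value of $C$, the conditional density is a function of the first group times a function of the second. The groups therefore remain independent, and $a\perp b\mid C$.

Conversely, let $\{e_a,e_b\}\cup\mathcal K$ be a circuit, and condition on all bits of $C$ being zero. Let $w(x)=\prod_\kappa(2+\chi_\kappa(x))$, with the product over reduced checks, and let $Z=\sum_xw(x)$. Then
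$$Z^2\,\mathrm{Cov}(\chi_a,\chi_b)=\sum_t\bigl(1-\chi_b(t)\bigr)\sum_x\chi_a(x)\chi_b(x)\,w(x)\,w(x+t).$$
The factor of $w(x)w(x+t)$ belonging to $\kappa$ equals $5+4\chi_\kappa(x)$ if $\chi_\kappa(t)=1$, and equals $3$ otherwise. A product of signs has a nonnegative sum over $x$. After expanding, all terms are therefore nonnegative.

By minimality, $e_b$ is not in the span of $\mathcal K$. Hence some $t$ has $\chi_b(t)=-1$ and $\chi_\kappa(t)=1$ for all $\kappa\in\mathcal K$. For this $t$, the term $\chi_a\chi_b\prod_{\kappa\in\mathcal K}\chi_\kappa\equiv1$ has a positive coefficient. The covariance is thus positive. ∎

We will use one special case of (1).

**Path rule.** If the reduced checks include $\{a,h_1\},\{h_1,h_2\},\dots,\{h_r,b\}$ for distinct bits $a,h_1,\dots,h_r,b$, then $a\not\perp b\mid C$.

**Proof of Lemma 2.** There are no 1-associations, so every 2-association is strict. Its three nodes lie in each other's Markov blankets, and hence (S1) gives 2-adjacency faithfulness. Condition (S2) gives Assumption 1 and the collider case of 2-orientation faithfulness. Condition (S3) gives the other case.

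By (S1) and (S2), $\{Y\}\cup\mathrm{Pa}(Y)$ is an association whenever $Y$ has a parent. So every edge is forced, and the DAG is SGS-minimal. For the same reason, adjacent nodes and spouses are dependent given all other nodes. All remaining pairs are independent given the other nodes, by the Markov condition. ∎

### S.3 Proof of Theorem 1

**Small associations.** In (C0), any collection of at most three shares from each block is uniform and independent of the sample from $Q$. In a component (C3) on triples $\mathbf T,\mathbf T'$, the only nonempty sets of bits with biased parity are $\mathbf T$, $\mathbf T'$ and the four-element set $\mathbf T\triangle\mathbf T'$. The bits of the last set form a noisy xor with flip probability $3/8$.

Thus, in every component, any set of at most three nodes is uniform unless it is a marked triple. By (F2), the nodes of $P$ are pairwise independent, and *the 2-associations are exactly the marked triples*. Also by (F2), every set in (C1) or (C2) is an association.

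**Part (a).** Call the candidate $(Y,\mathrm{Pa}_D(Y))$ *chosen*. Define $G$ as follows.

- All keys, all anchors and the switches of chosen candidates have no parents.
- If $\gamma=(Y,\alpha)$ is chosen, then $\mathrm{Pa}(Y)=\mathbf F_\gamma\setminus\{Y\}$.
- If $\gamma$ is not chosen, then $\mathrm{Pa}(S_\gamma)=\mathbf F_\gamma\setminus\{S_\gamma\}$.

List the parentless nodes first, then $\mathbf V$ in a topological order of $D$, and then the remaining switches. This shows that $G$ is acyclic. By construction, $G[\mathbf V]=D$.

Component (C0) can be generated along $G$. First draw the keys. At $Y$, recover the values of its parents in $D$ by summing their blocks, draw from the conditional distribution under $Q$, and subtract the keys of $Y$.

The block $\mathbf B_Y$ has head $Y$. A set in (C2) has head $Y$ if its candidate is chosen, and head $S_\gamma$ otherwise. Marked triples with the same head therefore belong to the same candidate and share two nodes. It follows that the two triples of a component (C3) have distinct heads. By (F2) and (F3), $G$ is Markov.

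For (S1), every edge points from a node of some $\mathbf F_\gamma$ to the head of $\mathbf F_\gamma$. The marked triples of $\gamma$ cover $\mathbf F_\gamma$, and all of them have that head.

For (S2), a union of marked triples of one candidate is a set in (C2).

For (S3), consider the component (C3) of the two triples. The conditioning set omits the common node and contains two of the four outer nodes. The remaining two outer bits are then dependent.

Each of these dependencies is witnessed by a noisy xor with flip probability at most $3/8$. It therefore carries at least $1-h(3/8)>0.04$ bits, where $h$ is the binary entropy.

**Part (b).** Fix a topological order of the given DAG. Let $Y^*$ be the last node of $\mathbf B_Y$, and order $\mathbf V$ by these nodes.

Let $X^*\prec Y^*$. The set $\mathrm{Pre}(Y^*)\setminus\{X^*\}$ contains the other three nodes of $\mathbf B_X$ and of $\mathbf B_Y$. Its complete blocks are those of the predecessors of $Y$ other than $X$. In (C0), observing this set amounts to observing the sampled values of those predecessors, together with shares that are independent of the whole sample. Given this information, the shares at $X^*$ and $Y^*$ are known translates of the sampled values of $X$ and $Y$. Hence
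$$\text{(C0) forces }X^*\to Y^*\iff Q\text{ forces }X\to Y.\tag{2}$$
Part (b) now follows from (F1) and (F2).

**Part (c).** By 2-adjacency faithfulness, adjacent nodes of $H$ lie in a common marked triple. This has four consequences.

1. The skeleton of $H[\mathbf V]$ lies in $\Gamma$.
2. No two keys are adjacent.
3. The anchor of $\gamma=(Y,\alpha)$ can be adjacent only to $Y$ and $S_\gamma$.
4. A switch or anchor of one candidate is not adjacent to a switch or anchor of another.

Each block is an association, and by item 2 its head is $Y$. So $Y^*=Y$, and by (2), $H[\mathbf V]$ contains the edges forced by $Q$.

Each $\mathbf F_\gamma$ is an association, and by item 3 its head is $Y$ or $S_\gamma$. Call $\gamma$ *active* in the first case. Every set of $\gamma$ in (C2) contains both $Y$ and $S_\gamma$, so it has the same head as $\mathbf F_\gamma$.

Suppose that $Y$ had two active candidates $\gamma,\gamma'$. Then $S_\gamma,R_\gamma,S_{\gamma'},R_{\gamma'}$ would all precede $Y$. The component (C3) of $\{Y,S_\gamma,R_\gamma\}$ and $\{Y,S_{\gamma'},R_{\gamma'}\}$ would force edges from three of these four nodes into the last. This contradicts item 4. Hence marked triples with the same head belong to the same candidate, and the two triples of any component (C3) have distinct heads.

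Let $H^\circ\subseteq H$ consist of the edges within each $\mathbf B_Y$ and each $\mathbf F_\gamma$ that point into the head of that set. By (F3), $H^\circ$ is Markov for all components (C1)–(C3), so it contains every edge that they force.

As $H$ is SGS-minimal, each of its edges is forced by some component. By (2), an edge $X\to Y$ of $H[\mathbf V]$ that is not forced by $Q$ must therefore lie in $H^\circ$. It then comes from an active candidate $(Y,\alpha)$ with $X\in\alpha$, and $\alpha\subseteq\mathrm{Pa}_H(Y)$.

**Part (d).** The checks of (C0) arise by replacing each bit in a check of $Q$ with its four shares. This preserves linear independence, and all other components use new bits.

If $\Gamma$ has bounded degree, the sets $\mathbf F_\gamma$ have bounded size, and each node lies in boundedly many of them. Each node then lies in boundedly many components and marked triples. The remaining claims follow. ∎

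### S.4 Proofs for Section 5

**Proof of Theorem 2.** We construct a parity model $Q$, a graph $\Gamma$ and lists $\mathcal L$, and let $P$ be their lift.

*Encoding graphs by orders.* For each pair $X,Y\in\mathbf V_0$ that is adjacent in some member of $\mathcal D$, add a node $E=E_{XY}$ and a noisy xor on $\{X,Y,E\}$. An order *encodes* $D\in\mathcal D$ if, for each such pair,

- $X\prec E\prec Y$ when $X\to Y$ is in $D$, and symmetrically;
- $X\prec E$ and $Y\prec E$ when $X$ and $Y$ are not adjacent in $D$.

Every $D\in\mathcal D$ has an encoding, obtained by inserting the new nodes into a topological order.

Call the statements $X\prec E_{XY}$ and $E_{XY}\prec X$ *atoms*. The negation of an atom is an atom. Whether an order encodes some member of $\mathcal D$ depends only on the truth values of the atoms. So this property is expressed by a conjunction $\Phi$ of clauses
$$(A_1\prec B_1)\vee\dots\vee(A_r\prec B_r),\tag{3}$$
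in which every disjunct is an atom.

*Enforcing a clause.* The gadget $\mathrm{Later}(A;\mathbf U)$ consists of a new node $K$ and a noisy xor on $\{A,K\}\cup\mathbf U$. We declare the pair $\{A,K\}$ *forbidden*. If $A$ follows all of $\mathbf U$, the last node of the gadget is $A$ or $K$, so an edge on the forbidden pair is forced. If the last node lies in $\mathbf U$, no such edge is forced.

For each clause (3), add new nodes $W,W',T_1,\dots,T_r$. For every $i$, add the gadgets
$$\mathrm{Later}(W;\{A_i\}),\qquad \mathrm{Later}(W';\{A_i\}),\qquad \mathrm{Later}(A_i;\{B_i,T_i\}).$$
Add also a component with one bit in each of $W,T_1,\dots,T_r,W'$ and a check on each consecutive pair, and forbid $\{W,W'\}$. This component is a Markov chain with dependent endpoints. It forces an edge between $W$ and $W'$ exactly when all $T_i$ follow both of them.

This completes $Q$. Let $\Gamma$ consist of all pairs that occur in a common component and are not forbidden. Let $\mathcal L(Y)$ contain all sets $\alpha$ of neighbours of $Y$, with one restriction: if $Y\in\mathbf V_0$ and $X\in\alpha\cap\mathbf V_0$, then $E_{XY}\in\alpha$.

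Each forbidden pair occurs in only one component. Two nodes of $\mathbf V_0$ occur together only in their own xor triple.

*Every member of $\mathcal D$ occurs.* Take an order that encodes $D$, and choose a true atom in each clause. Arrange the nodes in four groups:

1. all nodes $K$, and the $T_i$ of the chosen atoms;
2. all nodes $W$ and $W'$;
3. the nodes of the encoding, in their order;
4. all remaining $T_i$.

In each gadget $\mathrm{Later}(A;\mathbf U)$, the last node lies in $\mathbf U$. In each chain, some $T_i$ precedes both ends. So the DAG $D'$ of forced edges has its skeleton in $\Gamma$.

The xor triples give $D'[\mathbf V_0]=D$. They force $X\to Y$ only together with $E_{XY}\to Y$, so all parent sets of $D'$ belong to the lists. Theorem 1(a) now gives a strongly admissible DAG that induces $D$.

*Nothing else occurs.* Let $H$ be weakly admissible, with topological order $\prec$. By Theorem 1(c), $Q$ forces no edge on a forbidden pair. Hence, in every gadget $\mathrm{Later}(A;\mathbf U)$, some node of $\mathbf U$ follows $A$.

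If a clause (3) were false, we would get $W,W'\prec A_i\prec T_i$ for every $i$. Its chain would then force a forbidden edge. So $\Phi$ holds, and $\prec$ encodes some $D\in\mathcal D$.

The edges that $Q$ forces within $\mathbf V_0$ are exactly those of $D$, so $D\subseteq H[\mathbf V_0]$. Suppose that $H[\mathbf V_0]$ had a further edge $X\to Y$. By Theorem 1(c) and the restriction on the lists, $E_{XY}$ would be a parent of $Y$. But in an encoding of $D$, the relation $E_{XY}\prec Y$ holds only if $X\to Y$ is in $D$. Hence $H[\mathbf V_0]=D$.

By Lemma 2, the three notions of admissibility are nested, so the equality holds for each of them. ∎

**Proof of Theorem 3.** Satisfiability is NP-hard for 3-CNF formulas $\varphi=c_1\wedge\dots\wedge c_m$ with at most five occurrences of each variable. Introduce new variables $z_1,\dots,z_m$ and put
$$\psi=\bigwedge_{j\le m}(c_j\vee z_j)\ \wedge\ \bigwedge_{j<m}(z_j\vee\neg z_{j+1}).$$
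The all-true assignment satisfies $\psi$. A satisfying assignment with $z_1$ false exists exactly when $\varphi$ is satisfiable.

For each variable $x$ of $\psi$, take two nodes $X_x,Y_x$. Represent "true" by $X_x\to Y_x$ and "false" by the reverse edge. Let $\mathcal D$ consist of the DAGs that represent satisfying assignments of $\psi$.

Write $E_x$ for $E_{X_xY_x}$. We obtain $\Phi$ from $\psi$ by replacing $x$ with the atom $X_x\prec E_x$. For each $x$, we add the two clauses which say that exactly one of $X_x,Y_x$ precedes $E_x$. All clauses have length at most four, and every node occurs boundedly often. So $Q$ is bounded and $\Gamma$ has bounded degree.

By Lemma 1 and Theorem 1(d), we can construct in polynomial time both $P$ and a strongly admissible $G$ that represents the all-true assignment. By the proof of Theorem 2, the edge $X_{z_1}\to Y_{z_1}$ belongs to all admissible DAGs exactly when $\varphi$ is unsatisfiable. This holds for each of the three notions. ∎

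### S.5 Proofs for Section 6

We use two published results.

**Gap satisfiability** (Feige, 1998, Section 2.1). Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $0<\varepsilon<1$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\varepsilon$ fraction of the clauses.

**Expanders** (Hoory et al., 2006, Sections 2 and 8). For every $\theta>0$, there are polynomial-time constructible regular multigraphs of constant degree on $k^2$ vertices, for every $k$, in which any two sets of more than $\theta k^2$ vertices are joined by an edge. This is the expander mixing lemma applied to a power of the Margulis–Gabber–Galil graph.

Let $\varphi$ be a gap formula with $N$ variables. Call its variables and its clauses *constraints*. There are $M=8N/3$ constraints, of which $5M/8$ are clauses, and $M$ is a multiple of $8$. By taking disjoint copies of $\varphi$, we may assume that $M$ exceeds any fixed constant.

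Put $\eta=\varepsilon/100$, and let $\mathbf W$ be a set of $M$ new nodes. Take the bipartite double cover of an expander with $k=\lceil\sqrt M\rceil$ and $\theta=\eta/5$, and keep $M$ vertices on each side. This gives a bipartite graph of bounded degree between the constraints and $\mathbf W$, with the following property.

**(E)** Any set of at least $\eta M$ constraints has an edge to any set of at least $\eta M$ nodes of $\mathbf W$.

We write $\mathbf N(j)\subseteq\mathbf W$ for the neighbours of the constraint $j$.

**Lemma 3.** *Let $J$ be a set of at least $3\eta M$ constraints, and let $\mathbf W'\subseteq\mathbf W$ have at least $2\eta M$ nodes. Some connected component of the bipartite graph induced on $J\cup\mathbf W'$ contains at least $\eta M$ constraints and more than $|\mathbf W'|-\eta M$ nodes of $\mathbf W'$.*

**Proof.** Suppose that each connected component has fewer than $\eta M$ constraints. Then the components can be divided into two groups with at least $\eta M$ constraints each. One group contains at least $\eta M$ nodes of $\mathbf W'$. These have no edge to the constraints of the other group, contrary to (E).

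So some component has at least $\eta M$ constraints. By (E), it misses fewer than $\eta M$ nodes of $\mathbf W'$. ∎

**The model $Q$.** Its nodes are $\mathbf W$ and the $2N$ literals. We call its bits *spins* or *guards*, and each guard belongs to exactly one check.

- *Variable checks.* Each $W\in\mathbf W$ holds a spin $p_W$. For each variable $x$ and each $\beta\subseteq\mathbf N(x)$ of size one or two, the literals $x$ and $\neg x$ hold new guards $g$ and $g'$, respectively. We add the check $\{g,g'\}\cup\{p_W:W\in\beta\}$ and denote it by $(x,\beta)$.
- *Wires.* For each clause $j=\ell_1\vee\ell_2\vee\ell_3$ and each pair of distinct nodes $\{W,W'\}\subseteq\mathbf N(j)$, each literal $\ell_i$ holds a new spin $q_i$. We add the checks $\{q_1,q_2\}$ and $\{q_2,q_3\}$. We call $q_1$ the *end at $W$* of this wire, and $q_3$ its *end at $W'$*.
- *Junctions.* For each $W$ and each set $\beta$ of one or two wire ends at $W$, the node $W$ holds a new guard $g$. We add the check $\{g\}\cup\beta$, and call it a *junction at $W$*.

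The wire checks are linearly independent, and every other check has a guard of its own. Thus $Q$ is a parity model, and it is bounded.

**Lemma 4.** *There is a graph $\Gamma$ of bounded degree, computable from $\varphi$ in polynomial time, such that if $\varphi$ is satisfiable, some acyclic orientation of $\Gamma$ is Markov for $Q$.*

**Proof.** Fix a satisfying assignment. Order the true literals first, then $\mathbf W$, and then the false literals. Let $\mathbf U$ be an initial segment of this order, and call the bits outside $\mathbf U$ *hidden*.

We compute the marginal on $\mathbf U$. Summing over a hidden guard turns the factor of its check into a constant, so we discard all checks with a hidden guard. Group the remaining checks into *clusters* by joining checks that share a hidden spin. The marginal is a product with one factor per cluster. We claim that clusters have bounded size.

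A variable check remains only if a false literal lies in $\mathbf U$. Then $\mathbf W\subseteq\mathbf U$, so the check has no hidden bit and forms a cluster by itself.

A junction remains only if $\mathbf U$ meets $\mathbf W$. Then all true literals lie in $\mathbf U$, so every wire has a spin that is not hidden. A cluster can connect junctions at different nodes only through a wire whose three spins are all hidden. Each of the other clusters thus lies within one wire, or consists of junctions at one node and checks of wires that end there.

So every cluster has at most $L$ checks, for a constant $L$ that does not depend on the assignment. Let $\Lambda$ join two nodes if they hold bits of a common check, and let $\Gamma$ join nodes at distance at most $L$ in $\Lambda$. Both graphs have bounded degree.

If $Y$ is the last node of $\mathbf U$, every factor that involves $Y$ involves only $Y$ and its $\Gamma$-neighbours. Hence $Y$ is independent of its other predecessors given its preceding $\Gamma$-neighbours. Orienting $\Gamma$ along the order gives a Markov DAG. ∎

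**Lemma 5.** *If every assignment falsifies at least an $\varepsilon$ fraction of the clauses, then $Q$ forces at least $\eta^2M^2$ edges under every order.*

**Proof.** Fix an order. Split $\mathbf W$ into its first quarter $\mathbf W_1$, its second quarter $\mathbf W_2$ and its last half $\mathbf W_3$. Call a literal *early* if it precedes all of $\mathbf W_3$. Call a variable *bad* if both its literals are early, and a clause *bad* if none of its literals is early.

Make a literal true if it is early and its negation is not, and assign the remaining variables arbitrarily. A falsified clause is then bad or contains a bad variable. Hence
$$\#\{\text{bad clauses}\}+5\,\#\{\text{bad variables}\}\ \ge\ 5\varepsilon M/8 .$$
So there are at least $5\varepsilon M/48\ge10\eta M$ bad clauses, or at least that many bad variables.

To show that $X\to Y$ is forced, it suffices, by weak union, to find a bit $a$ of $X$ and a bit $b$ of $Y$ that are dependent given all other bits of $\mathrm{Pre}(Y)\cup\{Y\}$. In both cases below, we apply the path rule with this conditioning set.

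*Many bad clauses.* Let $J$ be the set of bad clauses. Apply Lemma 3 to $J$ and $\mathbf W_1$, and let $\mathcal C$ be the resulting connected component. By (E), fewer than $\eta M$ nodes of $\mathbf W_2$ lack a neighbour in $\mathcal C$.

Let $Y\in\mathbf W_2$ have such a neighbour, and let $X\in\mathcal C\cap\mathbf W_1$. There is a simple path
$$X=W_0,\ j_1,\ W_1,\ \dots,\ j_r,\ W_r=Y$$
with all $j_i\in J$ and $W_0,\dots,W_{r-1}\in\mathbf W_1$. For each $i$, take the wire of $j_i$ between $W_{i-1}$ and $W_i$. At each inner node $W_i$, take the junction on the two ends that meet there. At $X$ and at $Y$, take the junction on the single end, and let $a$ and $b$ be their guards.

The literals of bad clauses follow $Y$, so no spin of these wires is conditioned on. All inner guards are conditioned on. The path rule applies, and $X\to Y$ is forced. This gives at least $(M/4-\eta M)^2\ge\eta^2M^2$ edges.

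*Many bad variables.* For a bad variable $x$, let $x^+$ be its later literal. Sort the bad variables by these literals, and split them into a first half $J_1$ and a second half $J_2$. For large $M$, we have $|J_1|\ge3\eta M$ and $|J_2|\ge3\eta M$.

Apply Lemma 3 to $J_1$ and $\mathbf W_3$. The resulting connected component $\mathcal C$ contains at least $\eta M$ variables and at least $\eta M$ nodes of $\mathbf W_3$. By (E), at least $2\eta M$ variables $y\in J_2$ have a neighbour in $\mathcal C$.

For such a $y$ and any variable $x\in\mathcal C$, there is a simple path
$$x,\ W_1,\ x_1,\ W_2,\ \dots,\ x_{r-1},\ W_r,\ y$$
with all $x_i\in J_1$ and all $W_i\in\mathbf W_3$. Take the checks $(x,\{W_1\})$, $(x_i,\{W_i,W_{i+1}\})$ for $1\le i<r$, and $(y,\{W_r\})$. Let $a$ be the guard of the first check held by $x^+$, and let $b$ be the guard of the last check held by $y^+$.

All other guards of these checks lie in $\mathrm{Pre}(y^+)$, whereas all $W_i$ follow $y^+$. The path rule applies, and $x^+\to y^+$ is forced. This gives at least $2\eta^2M^2$ edges. ∎

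**Proof of Theorem 4.** Lift $Q$ with the graph $\Gamma$ of Lemma 4, letting the lists contain all sets of neighbours. By Theorem 1(d), this takes polynomial time and gives a bounded parity model on $n\le c_0M$ nodes, for a constant $c_0$. Its weakly admissible DAGs have degree at most a constant $\Delta$.

If $\varphi$ is satisfiable, Lemma 4 and Theorem 1(a) give case 1.

In the other case of the gap problem, Lemma 5 and Theorem 1(b) show that every Markov DAG has at least $\eta^2M^2\ge cn^2$ edges, where $c=(\eta/c_0)^2$. For large $M$, this exceeds $\Delta n/2$, so no DAG is weakly admissible. ∎

**Proof of Corollary 1.** Run the supposed algorithm on an instance from Theorem 4, stopping it at its time bound. Answer its independence queries using Lemma 1.

Accept if it returns a Markov DAG with fewer than $cn^2$ edges. The Markov property can be checked with $n$ further queries, one for each node and its predecessors in a topological order. This procedure accepts in case 1 and rejects in case 2, so $\mathsf P=\mathsf{NP}$. ∎
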